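\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimal damping of the mass--spring chain -- a short proof of the trace asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper concerns a uniform chain of $n$ masses with one viscous damper. Truhar and Veseli\'c showed that the Lyapunov trace, minimized over the viscosity, is asymptotically proportional to $n$ for the average total energy and to $n^3$ for the average total displacement. We give a short, self-contained proof of both statements. The Lyapunov equation is solved by the resolvent at the undamped eigenfrequencies, the powers of $n$ come from a change of the time scale, and the limits follow by dominated convergence. The damper is allowed to move with $n$. As a consequence, the optimal positions accumulate only at the minimizers of a function that does not depend on $n$, and we find this function in closed form.
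\end{abstract}

\section{Introduction}

Placing a damper on a vibrating structure means choosing a position and a viscosity. These choices are usually computed on a discretized model, so one wants to know that they settle down as the model is refined.

We consider this question for the system of ordinary differential equations
\begin{equation}\label{ode}
\ddot{x}(t)+v\,e_me_m^T\,\dot{x}(t)+Kx(t)=0\,,\qquad
K=\begin{bmatrix}2&-1&&\\-1&2&\ddots&\\&\ddots&\ddots&-1\\&&-1&2\end{bmatrix}.
\end{equation}
It describes $n$ unit masses joined by unit springs, with fixed ends. A damper of viscosity $v>0$ acts on the $m$-th mass, that is, at the position $p=m/n$. The modes to be damped are indexed by a fixed finite nonempty set $S$, typically $\{1,\ldots,s\}$ or $\{i+1,\ldots,i+s\}$. The damping is judged by one of two criteria:
\begin{itemize}
\item[i)] \textbf{the average total energy,}
\item[ii)] \textbf{the average total displacement.}
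\end{itemize}
Each of them is the trace of the solution of a Lyapunov equation.

Criterion i) has a long history, see e.g.\ \cite{Ves90,Bra98,CNRV04}, while criterion ii) was introduced by \textsc{Truhar} and \textsc{Veseli\'c} \cite{TV25}. For the continuous string, the best location of one damper is studied under other criteria in \cite{AHT01,MGT25}. Recent placement algorithms based on the Lyapunov trace can be found in \cite{TT26,NT26}.

The main result of \cite{TV25} (Theorems 1 and 2 there) concerns a fixed position $p\in(0,1)$ and $S=\{1,\ldots,s\}$. It states that the trace at the optimal viscosity, divided by $n$ for criterion i) and by $n^3$ for criterion ii), has a limit as $n\to\infty$. The proof starts from a trace formula of \textsc{Veseli\'c} \cite{Ves90,Bra98}, which is quoted without derivation, as it is again in \cite{TT26}. The trigonometric data are inserted, the result is split into three sums that are estimated separately, two of them by means of harmonic numbers, and the estimates are then adapted to the second criterion.

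Our proof does not assume the trace formula. Its starting point is that the identity matrix already solves a Lyapunov equation, whose right-hand side is given by the damper. The resolvent at an undamped eigenfrequency maps the damper vector to the corresponding mode, and so turns this trivial solution into the one we need. After rescaling time, the only estimate left is a majorant $1/j^2$, which serves both criteria.

The argument covers any set $S$ and any convergent sequence of positions, including sequences that approach a node or an end of the chain. This is what one needs to pass from optimal traces to optimal positions, whose independence of $n$ is the conclusion drawn in \cite{TV25}.

Some ingredients are known. Multiplying a Lyapunov equation by a function of its coefficient matrix is a standard device, familiar from the ADI method \cite{Sim16}. For criterion i), the formula in Proposition \ref{prop:trace} is Veseli\'c's in a more compact notation. We know his formula from \cite{TV25,TT26} and have not compared our derivation with the original one. The system with the damper locked, which we use to evaluate the limits, is a common tool in damper tuning, see e.g.\ \cite{MK05}.

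Section \ref{sec:criteria} recalls the two criteria. The work is done in Sections \ref{sec:trace} and \ref{sec:limit}, and the main results follow in Sections \ref{sec:energy}--\ref{sec:position}. Section \ref{sec:illustration}, on which these results do not depend, evaluates the limits and gives a numerical example.

In what follows, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, $\imath$ is the imaginary unit, $e_k$ is the $k$-th canonical vector of $\mathbb{R}^n$, and $E_k=e_ke_k^T$. Real and imaginary parts of matrices are taken entrywise. We always assume $n\ge\max S$.

\section{Optimization criteria}\label{sec:criteria}

Write $K=\Phi\Omega^2\Phi^T$, where $\Phi$ is orthogonal, $\Omega=\diag(\omega_1,\ldots,\omega_n)$ and $0<\omega_1<\cdots<\omega_n$. With $c=\Phi^Te_m$, the system \eqref{ode} becomes
\begin{equation}\label{defA}
\dot y=Ay\,,\qquad
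y=\begin{bmatrix}\Omega\Phi^Tx\\ \Phi^T\dot x\end{bmatrix},\qquad
A=\begin{bmatrix}0&\Omega\\-\Omega&-vcc^T\end{bmatrix}.
\end{equation}
Both criteria minimize $\tr(X)$, where
\begin{equation}\label{lyap}
AX+XA^T=-Z\,,\qquad Z=\sum_{k\in S}(z_kE_k)\oplus(z_k'E_k)\,,
\end{equation}
with weights $z_k>0$ and $z_k'\ge0$. For stable $A$, the unique solution is $X=\int_0^\infty e^{At}Ze^{A^Tt}\,\mathrm{d}t$.

\subsection{First criterion -- average total energy}

The energy of the state $y$ is $\|y\|^2/2$. We integrate it over time and average over the initial states of unit norm that involve only the modes in $S$. Up to a constant factor, this gives $\tr(X)$ for the weights
\begin{equation}\label{wE}
z_k=z_k'=1\,.
\end{equation}

\subsection{Second criterion -- average total displacement}

As in \cite[Theorem 2]{TV25}, the second criterion has the weights
\begin{equation}\label{wD}
z_k=\omega_k^{-2}\,,\qquad z_k'=0\,.
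\end{equation}
Here $y^TZy$ is the squared displacement carried by the modes in $S$. Since $A^T=JAJ$ and $Z=JZJ$ for $J=I\oplus(-I)$, the time integral of this quantity, averaged over all initial states of unit norm, equals $\tr(X)/(2n)$.

\section{The discrete mass--spring model with one damper}

For the chain \eqref{ode}, the data in \eqref{defA} are
\begin{equation}\label{data}
\omega_j=2\sin\frac{j\pi}{2(n+1)}\,,\qquad
c_j=\sqrt{\frac{2}{n+1}}\,\sin\frac{j\pi np}{n+1}\,.
\end{equation}
Following \cite{TV25}, we use \eqref{data} for every $p\in(0,1]$, whether or not $np$ is an integer.

\subsection{The trace for one damper}\label{sec:trace}

In this subsection, $c\in\mathbb{R}^n$ and $0<\omega_1<\cdots<\omega_n$ are arbitrary. With $d=\left[\begin{smallmatrix}0\\c\end{smallmatrix}\right]$ we have $A+A^T=-2vdd^T$. Hence every real matrix $F$ that commutes with $A$ satisfies
\begin{equation}\label{key}
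A\,FF^T+FF^TA^T=F(A+A^T)F^T=-2v\,(Fd)(Fd)^T.
\end{equation}
To solve \eqref{lyap}, we thus need matrices $F$ that map $d$ into the $k$-th mode. The relation
\begin{equation}\label{mode}
(A-\imath\omega_kI)\begin{bmatrix}e_k\\ \imath e_k\end{bmatrix}=-\imath vc_k\,d
\end{equation}
points to the real and imaginary parts of $(A-\imath\omega_kI)^{-1}$.

To write this resolvent down, fix $k$ with $c_k\ne0$ and put
\[
N_k=\sum_{j\ne k}\delta_j\,(e_j-r_je_k)(e_j-r_je_k)^T,\qquad
\delta_j=\frac{1}{\omega_j^2-\omega_k^2}\,,\quad r_j=\frac{c_j}{c_k}\,.
\]
Each vector $e_j-r_je_k$ is orthogonal to $c$ and is mapped to $e_j/\delta_j$ by $\Omega^2-\omega_k^2I$. Therefore
\begin{equation}\label{Nrel}
N_kc=0\,,\qquad (\Omega^2-\omega_k^2I)N_k=I-ce_k^T/c_k\,.
\end{equation}
The symmetric matrix $N_k$ has the entries $\delta_j$ at $(j,j)$, $-r_j\delta_j$ at $(j,k)$ and $(k,j)$, $\sum_{j\ne k}r_j^2\delta_j$ at $(k,k)$, and zeros elsewhere. Thus
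\begin{equation}\label{Nsums}
\tr(N_k)=\sum_{j\ne k}(1+r_j^2)\delta_j\,,\qquad
\|N_k\|^2=\sum_{j\ne k}(1+2r_j^2)\delta_j^2+\Big(\sum_{j\ne k}r_j^2\delta_j\Big)^2.
\end{equation}

\begin{prop}\label{prop:trace}
If $c_k\ne0$ for all $k\in S$, then \eqref{lyap} has a solution $X$, depending continuously on $c$, such that $\tr(X)=a/v+bv$, where
\begin{equation}\label{ab}
\begin{aligned}
a&=\sum_{k\in S}\frac{z_k+z_k'}{c_k^2}\,,\\
b&=\sum_{k\in S}c_k^2\left[z_k\Big(\omega_k^2\|N_k\|^2+\frac{1}{2\omega_k^2}\Big)
+z_k'\Big(\omega_k^2\|N_k\|^2+\tr(N_k)\Big)\right].
\end{aligned}
\end{equation}
The coefficient of each $z_k'$ in $b$ is nonnegative.
\end{prop}

\begin{proof}
By linearity it suffices to treat the right-hand sides $Z=E_k\oplus0$ and $Z=0\oplus E_k$. We drop the index $k$ from $\omega_k$, $E_k$, $N_k$ and put $\gamma=vc_k^2$. By \eqref{Nrel}, the matrix $G=N-\imath E/(\omega\gamma)$ satisfies
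\[
(\Omega^2-\omega^2I+\imath\omega vcc^T)\,G=(I-ce_k^T/c_k)+ce_k^T/c_k=I\,.
\]
Block multiplication then shows that $A-\imath\omega I$ has the inverse
\begin{align*}
R&=\begin{bmatrix}\imath(I-\Omega G\Omega)/\omega&-\Omega G\\ G\Omega&-\imath\omega G\end{bmatrix}\\
&=\begin{bmatrix}-E/\gamma&-\Omega N\\ N\Omega&-E/\gamma\end{bmatrix}
+\imath\begin{bmatrix}(I-\Omega N\Omega)/\omega&E/\gamma\\-E/\gamma&-\omega N\end{bmatrix}.
\end{align*}
As $A$ is real, it commutes with $\im R$ and $\re R$. By \eqref{mode},
\[
vc_k(\im R)\,d=\begin{bmatrix}e_k\\0\end{bmatrix},\qquad
vc_k(\re R)\,d=-\begin{bmatrix}0\\e_k\end{bmatrix}.
\]
So, by \eqref{key}, $X=\frac{\gamma}{2}FF^T$ is a solution for $Z=E\oplus0$ when $F=\im R$, and for $Z=0\oplus E$ when $F=\re R$. It is continuous in $c$, and its trace is $\frac{\gamma}{2}\|F\|^2$. Finally, \eqref{Nrel} gives
\begin{align*}
\|I-\Omega N\Omega\|^2&=\tr\big((I-\Omega^2N)^2\big)\\
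&=\tr\big((ce_k^T/c_k-\omega^2N)^2\big)=1+\omega^4\|N\|^2,\\
\|\Omega N\|^2&=\tr(N\Omega^2N)=\omega^2\|N\|^2+\tr(N)\,.
\end{align*}
The last expression is thus nonnegative, and adding up the blocks we get
\begin{align*}
\frac{\gamma}{2}\|\im R\|^2&=\frac1\gamma+\gamma\Big(\omega^2\|N\|^2+\frac1{2\omega^2}\Big),\\
\frac{\gamma}{2}\|\re R\|^2&=\frac1\gamma+\gamma\Big(\omega^2\|N\|^2+\tr(N)\Big).\qedhere
\end{align*}
\end{proof}

If no $c_j$ vanishes, then $A$ is stable, and this $X$ is the only solution. Indeed, an eigenpair $Ay=\lambda y$ satisfies $\|y\|^2\re\lambda=-v|d^Ty|^2$. If $d^Ty=0$, then $y$ is an eigenvector of the undamped matrix, hence a multiple of some $\left[\begin{smallmatrix}e_j\\ \pm\imath e_j\end{smallmatrix}\right]$, and $c_j=0$.

If $c_j=0$ only for some $j\notin S$, the solution is not unique. We then keep the continuous one from Proposition \ref{prop:trace}, which amounts to using the trace formula at all positions, as in \cite{TV25}; see also Remark \ref{rem:integral}. If $c_k=0$ for some $k\in S$, a selected mode is undamped and the trace is taken to be $+\infty$.

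We write $\tau_n(p)=\min_{v>0}\tr(X)$ for the optimal trace of the chain \eqref{data}. Whenever it is finite,
\begin{equation}\label{opt}
\tau_n(p)=2\sqrt{ab}\,,\qquad v_{\rm opt}=\sqrt{a/b}\,.
\end{equation}

\subsection{The limit of large dimension}\label{sec:limit}

Let the damper be at $p_n\in(0,1]$, where $p_n\to p\in[0,1]$. We call $p$ a \emph{node} if $\sin k\pi p=0$ for some $k\in S$. The matrix $\tilde A=(n+1)A$ is again of the form \eqref{defA}, with the same viscosity and the data $\tilde\omega_j=(n+1)\omega_j$, $\tilde c_j=\sqrt{n+1}\,c_j$. Since $2t/\pi\le\sin t\le t$ on $[0,\pi/2]$, we have
\begin{equation}\label{scaled}
2j\le\tilde\omega_j\le j\pi\,,\quad|\tilde c_j|\le\sqrt2\,,\qquad
\tilde\omega_j\to j\pi\,,\quad\tilde c_j\to\sqrt2\sin j\pi p\,,
\end{equation}
where the limits are taken for fixed $j$.

\begin{prop}\label{prop:limit}
For either criterion, let $\tilde a$ and $\tilde b$ be the coefficients \eqref{ab} formed entirely from the scaled data, weights included. If $p$ is not a node, they have finite positive limits that depend only on $p$ and $S$. If $p$ is a node, then $\tilde a\tilde b\to\infty$.
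\end{prop}

\begin{proof}
We omit the tildes. The weights converge, and $\lim z_k>0$.

Suppose that $p$ is not a node, and fix $k\in S$. By \eqref{scaled}, each $\delta_j$ and each $r_j$ has a finite limit determined by $j$, $k$ and $p$. For large $n$ the $r_j$ are bounded uniformly in $j$ and $n$, and
\[
0<\delta_j\le\frac{1}{4j^2-k^2\pi^2}\le\frac1{j^2}\qquad(2k\le j\le n).
\]
By dominated convergence, the sums \eqref{Nsums} converge as $n\to\infty$, and hence so do $a$ and $b$. The limits are positive because $a\ge z_k/c_k^2$ and $b\ge z_kc_k^2/(2\omega_k^2)$.

Now let $\sin k\pi p=0$ for some $k\in S$. We may disregard those $n$ for which the trace is already infinite. Since $ab\ge z_k^2\omega_k^2\|N_k\|^2$, it suffices to find an entry of $N_k$ that tends to infinity in modulus. If $0<p<1$, then $k\ne1$ and $|r_1\delta_1|\to\infty$. If $p\in\{0,1\}$, then $r_j^2\to j^2/k^2$ for each $j$. In the entry $\sum_{j\ne k}r_j^2\delta_j$, the terms with $j<k$ then stay bounded, while every term with $j>k$ is nonnegative and has a limit larger than $1/(k\pi)^2$. So this entry tends to infinity.
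\end{proof}

\subsection{Optimal trace -- average total energy}\label{sec:energy}

It only remains to undo the scaling.

\begin{theorem}\label{thm:energy}
Let $p_n\in(0,1]$ and $p_n\to p$. For the weights \eqref{wE}, the limit
\[
\lim_{n\to\infty}\frac{\tau_n(p_n)}{n}=\eta(p,S)\in(0,\infty]
\]
exists and depends only on $p$ and $S$. It is finite exactly when $p$ is not a node, and then $v_{\rm opt}$ also has a finite positive limit.
\end{theorem}

\begin{proof}
The scaling divides $N_k$ by $(n+1)^2$, so \eqref{ab} gives $a=(n+1)\tilde a$ and $b=(n+1)\tilde b$. Now apply \eqref{opt} and Proposition \ref{prop:limit}.
\end{proof}

\subsection{Optimal trace -- average total displacement}\label{sec:displacement}

For the second criterion the weights are scaled as well.

\begin{theorem}\label{thm:displacement}
Let $p_n\in(0,1]$ and $p_n\to p$. For the weights \eqref{wD}, the limit
\[
\lim_{n\to\infty}\frac{\tau_n(p_n)}{n^3}=\xi(p,S)\in(0,\infty]
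\]
exists and depends only on $p$ and $S$. It is finite exactly when $p$ is not a node, and then $v_{\rm opt}$ also has a finite positive limit.
\end{theorem}

\begin{proof}
Here $z_k=(n+1)^2\tilde\omega_k^{-2}$, so $a=(n+1)^3\tilde a$ and $b=(n+1)^3\tilde b$. Again apply \eqref{opt} and Proposition \ref{prop:limit}.
\end{proof}

Theorems 1 and 2 of \cite{TV25} are the case $p_n=p$, $S=\{1,\ldots,s\}$.

\begin{remark}\label{rem:integral}
When $c_j=0$ for some $j\notin S$, one may prefer the solution $\int_0^\infty e^{At}Ze^{A^Tt}\,\mathrm{d}t$. The undamped modes decouple, so its trace is obtained by omitting the indices with $c_j=0$ from \eqref{Nsums}. The proof of Proposition \ref{prop:limit} yields the same limits, provided each fixed $j$ is omitted for only finitely many $n$. This is so for every fixed position $p\in(0,1)$, because $np/(n+1)$ tends to $p$ without being equal to it. Thus the theorems of \cite{TV25} hold under either convention.
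\end{remark}

\begin{remark}
Inserting \eqref{Nsums} into \eqref{ab} with $z_k=z_k'$ gives Veseli\'c's formula as printed in \cite{TV25}. The weights \eqref{wD} are not of this form. For them, the coefficient $a_K$ printed in \cite{TV25} is twice our $a$, whereas the one-mass example in that paper agrees with \eqref{ab}. The factor has no effect on the existence of the limit or on the optimal position.
\end{remark}

\subsection{Optimal position of the damper}\label{sec:position}

The grid of admissible positions changes with $n$, so the optimal position can be independent of $n$ only asymptotically. Since our theorems allow moving positions, the usual argument for the convergence of minimizers applies.

\begin{corollary}\label{cor:position}
Let $p_n^*$ minimize $\tau_n$ over $\{1/n,2/n,\ldots,1\}$. Then every accumulation point of $(p_n^*)$ minimizes $\eta(\cdot,S)$ on $[0,1]$ for criterion i), and $\xi(\cdot,S)$ for criterion ii).
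\end{corollary}

\begin{proof}
Let $p_n^*\to p^*$ along a subsequence. Given $p\in[0,1]$, choose grid points $p_n\to p$. Divide the inequality $\tau_n(p_n^*)\le\tau_n(p_n)$ by $n$ or $n^3$, and apply Theorem \ref{thm:energy} or \ref{thm:displacement} along the subsequence.
\end{proof}

\section{Explicit limits and numerical illustration}\label{sec:illustration}

The matrix $N_k$ has a mechanical meaning, from which $\eta$ and $\xi$ can be read off. By \eqref{Nrel}, it vanishes on $c$, and on $c^\perp$ it inverts the compression of $\Omega^2-\omega_k^2I$ to $c^\perp$. Hence its nonzero eigenvalues are $(\mu^2-\omega_k^2)^{-1}$, where $\mu$ runs through the eigenfrequencies of the system with the damper locked.

Suppose that $p$ is not a node, put $q=1-p$, and use the scaled data. The limits do not depend on the sequence $p_n\to p$, so we may take grid points $p_n=m/n$. Locking the $m$-th mass leaves two uniform chains, with the scaled eigenfrequencies
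\[
2(n+1)\sin\frac{l\pi}{2L}\,,\qquad 1\le l<L\,,\qquad L=m\ \text{ and }\ L=n+1-m\,.
\]
These are at least $2l$, and they tend to $l\pi/p$ and $l\pi/q$, neither of which equals $k\pi$ for $k\in S$. Dominated convergence gives $\tr(N_k)\to g(k\pi)$ and $\|N_k\|^2\to g'(k\pi)/(2k\pi)$, where, by the partial fraction expansion of the cotangent,
\[
g(t)=\sum_{l=1}^\infty\left(\frac1{(l\pi/p)^2-t^2}+\frac1{(l\pi/q)^2-t^2}\right)
=\frac1{t^2}-\frac{p\cot pt+q\cot qt}{2t}\,.
\]
Since $\cot k\pi q=-\cot k\pi p$, this means
\begin{align*}
\tr(N_k)&\to\frac{(q-p)\cot k\pi p}{2k\pi}+\frac1{k^2\pi^2}\,,\\
\tilde\omega_k^2\|N_k\|^2&\to\frac{p^2+q^2}{4\sin^2k\pi p}-\frac{(q-p)\cot k\pi p}{4k\pi}-\frac1{k^2\pi^2}\,.
\end{align*}
Substitution into \eqref{ab} yields $\eta=2\sqrt{\alpha_E\beta_E}$ and $\xi=2\sqrt{\alpha_D\beta_D}$, with
\begin{align*}
\alpha_E&=\sum_{k\in S}\frac1{\sin^2k\pi p}\,,\qquad
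\beta_E=\sum_{k\in S}\left(p^2+q^2-\frac{\sin^2k\pi p}{k^2\pi^2}\right),\\
\alpha_D&=\sum_{k\in S}\frac1{2k^2\pi^2\sin^2k\pi p}\,,\\
\beta_D&=\sum_{k\in S}\frac1{k^2\pi^2}\left(\frac{p^2+q^2}{2}-\frac{(q-p)\sin2k\pi p}{4k\pi}-\frac{\sin^2k\pi p}{k^2\pi^2}\right).
\end{align*}
The limiting optimal viscosities are $\sqrt{\alpha_E/\beta_E}$ and $\sqrt{\alpha_D/\beta_D}$.

\begin{example}
For $S=\{1,\ldots,5\}$, the optimal positions computed in \cite[Table 6]{TV25} are $0.435$ for the energy and $0.424$ for the displacement. The values of the two limits near these points, shown in Table \ref{table}, are consistent with them.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
$p$ & 0.415 & 0.425 & 0.435 & 0.445\\ \hline
$\eta(p,S)$ & 16.2 & 12.5 & \textbf{11.8} & 12.4\\ \hline
$\xi(p,S)$ & 0.132 & \textbf{0.126} & 0.130 & 0.141\\ \hline
\end{tabular}
\caption{Rounded values of the limits for $S=\{1,\ldots,5\}$.}
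\label{table}
\end{table}

\section{Conclusion and outlook}

The linear and cubic growth laws of \cite{TV25} follow from the identity \eqref{key}, a change of the time scale and one summable majorant. The same argument shows that the optimal positions approach the set of minimizers of an elementary function determined by $S$.

\medskip
\noindent\textbf{Open questions:}

\textbf{1.} The functions $\eta$ and $\xi$ are symmetric about $p=1/2$. If the minimizer in $(0,1/2]$ is unique, Corollary \ref{cor:position} shows that $\min(p_n^*,1-p_n^*)$ converges. We have not determined for which sets $S$ it is unique.

\textbf{2.} With several dampers, the right-hand side of \eqref{key} has one term for each damper, and the resolvent no longer isolates a single mode. The corresponding conjecture of \cite{TV25} is not settled by our argument.

\end{document}
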